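# EVERY SCORE IS OPTIMAL: THE INVERSE PROBLEM OF *R*-ESTIMATION ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

*Abstract:* An *R*-estimator of a spherical location is specified by a score function, and each rotationally symmetric density has an optimal score. We ask which functions are optimal scores, and of which densities. On the unit sphere of $\mathbb R^k$, $k\ge3$, we show that the densities with finite Fisher information correspond one-to-one, through their scores, to the whole of $L^2(0,1)$. The inverse map preserves order and is Lipschitz in every Wasserstein distance, with sharp constant $1/(k-2)$. Hence each positive score is efficient along exactly one curve of distributions, running from the uniform law to a point mass. Among these curves, the spherical Cauchy family is the only scale family, and the family attached to the spherical median is the only exponential family. Finally, we show that the optimizer of a rank dispersion, which needs no tuning and no preliminary estimator, is efficient along its entire curve, uniformly from the consistency threshold to arbitrarily high concentration.

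## 1. Introduction

Directions recorded in the earth and life sciences are modelled as random vectors $X$ on the unit sphere $\mathcal S^{k-1}$ of $\mathbb R^k$. The standard semiparametric assumption is rotational symmetry about a location $\theta$: the density at $x$ depends only on $x'\theta$. The Fisher–von Mises–Langevin (FvML) laws are the best known examples. Inference in this model rests on the following fact.

**Lemma 1.1 (Watson, 1983).** *Under rotational symmetry about $\theta$, the sign $S_\theta(X):=(X-(X'\theta)\theta)/\|X-(X'\theta)\theta\|$ is independent of $X'\theta$ and is uniform on the unit sphere of $\theta^\perp$.*

Rank methods for this model go back to Neeman and Chang (2001) and Tsai and Sen (2007). Ley, Swan, Thiam and Verdebout (2013), hereafter LSTV, combined the signs with the ranks of the cosines $X_i'\theta$. They built a one-step *R*-estimator from any continuous score function $K$, and attached to each density a score that makes this estimator efficient. Corresponding tests are given by Paindaveine and Verdebout (2015) and Ley, Swan and Verdebout (2017).

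All these works go from a density to its score. In doing so they meet a difficulty that has no Euclidean counterpart. In $\mathbb R^d$, one score serves a whole scale family, so the scale need not be known. The sphere has no dilations, and the FvML score changes shape with the concentration. The concentration therefore has to be guessed or estimated, as in Section 5 of LSTV and in Hallin, Liu and Verdebout (2024).

This paper goes in the opposite direction. *Given a score, at which densities, if any, is it optimal?* In particular, are there families on the sphere for which the concentration need not be known?

On the real line, a density is recovered from its score by quadrature (Hájek and Šidák, 1967, Section I.2.4). The closest multivariate result we know is the moment measure theorem of Cordero-Erausquin and Klartag (2015); see also Santambrogio (2016). It recovers an essentially continuous log-concave density on $\mathbb R^d$, up to translation, from the law of its log-gradient, and in the radial case it concerns monotone scores. On the sphere the problem is a nonlinear boundary value problem. Moreover, the score of a smooth positive nonuniform density is never monotone, since it vanishes at both ends. For *M*-estimators, related characterizations are due to Purkayastha (1991) and Duerinckx and Ley (2012).

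We first solve the inverse problem completely: every square-integrable function is the score of exactly one density. Multiplying a score by $\lambda>0$ then defines a concentration parameter that plays the role of the missing scale. We determine when the resulting families have one of the two classical structures, and this yields a new characterization of the spherical Cauchy laws of Kato and McCullagh (2020).

We then show that the concentration can indeed be ignored along these families. Weak signals and high concentration have been studied separately, for procedures based on the spherical mean, by Paindaveine and Verdebout (2017, 2020). We obtain one efficiency theorem for *R*-estimators that covers every concentration regime in which $\theta$ can be estimated consistently.

Section 2 describes the model and solves the inverse problem. Section 3 studies the efficiency curves and the estimators. Section 4 derives consequences for asymptotic relative efficiencies (AREs). Proofs are in the Appendix.

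## 2. Spherical model and optimal scores

Throughout, $k\ge3$ and $m:=k-2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ for the inner product and norms of functions on $(0,1)$. We work with the latitude $Y_\vartheta(x):=\arcsin(x'\vartheta)$. Under the uniform law it has density $\omega(y):=c_k\cos^m y$ on $I:=(-\pi/2,\pi/2)$.

**Assumption A.** $X_1,\dots,X_n$ are i.i.d. with density $x\mapsto g(Y_\theta(x))$ with respect to the uniform law. The function $g\ge0$ is locally absolutely continuous on $I$, and
$$\mathcal J(g):=\int_{\{g>0\}}(g'/g)^2\,g\,\omega<\infty .$$

Let $\mathcal F$ be the set of these *angular functions*. They need not be positive or monotone. For $g\in\mathcal F$, let $h:=g\omega$ be the density of the latitude, $H$ its distribution function and $q$ its left-continuous quantile function. The *score* of $g$ is
$$K_g(u):=(g'/g)(q(u)),\qquad 0<u<1 .$$
For $g(y)\propto f_1(\sin y)$, this is the function $K_{f_1}$ of LSTV. Since $q(H(y))=y$ for $h\,dy$-almost every $y$, and $g'=0$ a.e. on $\{g=0\}$, we have $\|K_g\|_2^2=\mathcal J(g)$ and
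$$K_g=K\iff g'=(K\circ H)\,g\ \text{ a.e.}\tag{2.1}$$
We say that $g_j\to g$ in the Sobolev sense if $\sqrt{g_j}\to\sqrt g$ and $(\sqrt{g_j})'\to(\sqrt g)'$ in $L^2(\omega)$.

**Proposition 2.1.** *The map $g\mapsto K_g$ is a bijection from $\mathcal F$ onto $L^2(0,1)$, and a homeomorphism for Sobolev convergence. Its inverse $K\mapsto g_K$ has the following properties.*

1. *$g_K$ is nondecreasing if and only if $K\ge0$ a.e.*
2. *If $K$ is bounded, then $g_K$ is positive and $\log g_K$ is $\|K\|_\infty$-Lipschitz.*
3. *If $K$ is continuous on $[0,1]$ and positive on $(0,1)$, then $g_K$ is $C^1$ and strictly increasing.*

In case 3, $g_K\circ\arcsin$ satisfies the assumptions of LSTV, so their optimality theorem applies to every such score.

The next result shows that the reconstruction is stable. For two laws that are rotationally symmetric about $\theta$, the geodesic Wasserstein distance of order $p$ is $\|q_1-q_2\|_p$.

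**Proposition 2.2.** *Let $g_1,g_2\in\mathcal F$ have scores $K_1,K_2$ and quantile functions $q_1,q_2$. If $K_1\le K_2$, then $q_1\le q_2$. In general,*
$$\|q_1-q_2\|_p\le\frac1{k-2}\,\|K_1-K_2\|_p,\qquad 1\le p\le\infty,$$
*and the constant is sharp for every $p$.*

Both results depend on the geometry. On the circle, translates of a bump supported inside $I$ share the same score, so injectivity fails. In $\mathbb R^d$, $d\ge2$, surjectivity fails. Indeed, for a radial density $f$ with finite information,
$$\int_r^\infty(-f')s^{d-1}ds=f(r)r^{d-1}+(d-1)\int_r^\infty fs^{d-2}ds,$$
which is positive whenever there is mass beyond $r$. A score that gives zero weight to a fixed fraction of the most distant observations is therefore never optimal in $\mathbb R^d$. On the sphere it always is.

## 3. Rank-based estimation: where an *R*-estimator is optimal

### 3.1. Efficiency curves

By Proposition 3.2 of LSTV, under their assumptions, the one-step *R*-estimator with score $K$ is asymptotically normal at $g$, with covariance
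$$(k-1)\frac{\|K\|_2^2}{\langle K,K_g\rangle^2}(I_k-\theta\theta').$$
Its efficiency relative to the information bound is thus
$$\operatorname{eff}(K,g):=\frac{\langle K,K_g\rangle^2}{\|K\|_2^2\,\|K_g\|_2^2}.\tag{3.1}$$
We take (3.1) as a definition for general $K$, and call $K$ *efficient at $g$* if it equals one.

**Proposition 3.1.** *Let $K\ge0$ be a nonzero element of $L^2(0,1)$, and put $\tau:=\sup\{u\ge0:\int_0^uK=0\}$.*

1. *The nonconstant nondecreasing angular functions at which $K$ is efficient are exactly the $g_{\lambda K}$, $\lambda>0$. There is one for each positive value of the Fisher information.*
2. *The latitude under $g_{\lambda K}$ increases stochastically with $\lambda$. The law of $X$ converges weakly to the uniform law as $\lambda\to0$, and to $(1-\tau)\delta_\theta+\tau\,\mathrm{Unif}$ as $\lambda\to\infty$.*
3. *Let $g\in\mathcal F$ be nonconstant and $\lambda_*:=\langle K,K_g\rangle/\|K\|_2^2$. The Wasserstein distance of order 2 between $g$ and $g_{\lambda_*K}$ is at most $\{(1-\operatorname{eff}(K,g))\mathcal J(g)\}^{1/2}/(k-2)$.*

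We call $\{g_{\lambda K}:\lambda>0\}$ the *efficiency curve* of $K$. These curves partition the nonconstant nondecreasing angular functions. Trimmed scores, for which $\tau>0$, correspond at high concentration to a sharp signal on a uniform background. Part 3 also gives a new meaning to the cross-information $\langle K,K_g\rangle$, which LSTV estimate by a line search: up to the factor $\|K\|_2^2$, it is the concentration of the projection of $g$ onto the curve.

In Euclidean space, the Gaussian efficiency curve is both an exponential family and a scale family. To see what remains of this on the sphere, call $\{g_s\}$ a *scale family* if the latitude under $g_s$ is distributed as $\varrho(Z+s)$. Here $\varrho:\mathbb R\to I$ is an increasing $C^\infty$ diffeomorphism and $Z$ has a positive $C^1$ density. Such a family is an orbit of a one-parameter subgroup of the monotone transformations that LSTV use to justify their ranks. Let $q_0$ be the quantile function of $\omega$.

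**Proposition 3.2.**

1. *Let $\Psi\in C^1(\bar I)$ be nondecreasing and nonconstant. If one score is efficient at two distinct members of the family $g\propto e^{\kappa\Psi}$, $\kappa>0$, then $\Psi$ is affine and the score is constant.*
2. *Let $\{g_s\}$ be a scale family. Suppose that, for $s$ in an open interval, the $g_s$ belong to $\mathcal F$ and their scores are multiples of one function. Then every $g_s$ is a spherical Cauchy density*
$$g(y)=(\cosh b-\sinh b\,\sin y)^{-(k-1)},\qquad b\in\mathbb R.\tag{3.2}$$
*Conversely, (3.2) is a scale family, with score $(k-1)\sinh b\,\cos q_0(u)$.*

The constant score gives the spherical median, and its curve $g\propto e^{\lambda y}$ is the family of Purkayastha (1991). Part 1, with $\Psi=\sin$, shows that no fixed score is efficient at two FvML laws. By contrast, the single score $\cos q_0$ is efficient at all spherical Cauchy laws with $b>0$. On $\mathcal S^2$ this score is $2\sqrt{u(1-u)}$.

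### 3.2. Efficiency uniformly in the concentration

The one-step construction needs a preliminary estimator, discretized at the rate of convergence. That rate is unknown if the concentration may vanish or diverge. We use instead a spherical version of the dispersion of Jaeckel (1972), for scores of the following kind.

**Assumption B.** The score is continuous and of bounded variation on $[0,1]$, and positive on $(0,1)$.

Let $R_i(\vartheta)$ be the rank of $X_i'\vartheta$ among $X_1'\vartheta,\dots,X_n'\vartheta$, with ties broken by index. Put $a_i:=n\int_{(i-1)/n}^{i/n}K$. Define $\hat\theta_K$ as any measurable maximizer over $\mathcal S^{k-1}$ of the continuous function
$$D_n(\vartheta):=\frac1n\sum_{i=1}^n a_{R_i(\vartheta)}Y_\vartheta(X_i).$$
Equivalently, $\hat\theta_K$ minimizes a rank-weighted sum of geodesic distances. It does not change when $K$ is multiplied by a positive constant.

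**Proposition 3.3.** *Let $K$ and $K_0$ satisfy Assumption B. Let $\lambda_n>0$ be any sequence with $r_n:=\lambda_n\sqrt n\to\infty$, and let ${\rm P}^{(n)}_\theta$ be the law of the sample with location $\theta$ and angular function $g_{\lambda_nK_0}$. Put*
$$U_i:=H(Y_\theta(X_i)),\qquad \Delta_n(K):=n^{-1/2}\sum_{i=1}^nK(U_i)S_\theta(X_i),$$
*where $H$ corresponds to $g_{\lambda_nK_0}$. The following hold under ${\rm P}^{(n)}_\theta$.*

1. *For bounded $t=t_n\in\theta^\perp$, let $\theta_n(t):=\exp_\theta(t/r_n)$, where $\exp_\theta$ is the exponential map of the sphere. Then*
$$\log\frac{d{\rm P}^{(n)}_{\theta_n(t)}}{d{\rm P}^{(n)}_\theta}=t'\Delta_n(K_0)-\frac{\|K_0\|_2^2}{2(k-1)}\|t\|^2+o_{\rm P}(1).$$
2. *The estimator satisfies*
$$r_n(\hat\theta_K-\theta)=\frac{k-1}{\langle K,K_0\rangle}\Delta_n(K)+o_{\rm P}(1)\ \xrightarrow{\ \mathcal L\ }\ \mathcal N\Big(0,\frac{(k-1)\|K\|_2^2}{\langle K,K_0\rangle^2}(I_k-\theta\theta')\Big).$$

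*In particular, $\hat\theta_{K_0}$ is asymptotically efficient along every such sequence.*

The sequence $\lambda_n$ may tend to zero, or to infinity at any speed. The condition $r_n\to\infty$ cannot be weakened. By Proposition 2.1, the squared Hellinger distance between two locations is $O(\lambda_n^2)$ per observation, so no estimator is consistent when $r_n$ is bounded.

## 4. Asymptotic relative efficiencies

Write ${\rm ARE}_g(K_1/K_2):=\operatorname{eff}(K_1,g)/\operatorname{eff}(K_2,g)$. This ratio is constant along each efficiency curve. Proposition 2.1 also gives its exact range.

**Proposition 4.1.** *Let $K_1,K_2$ satisfy Assumption B and fix $j>0$. Let $g$ range over the angular functions with $\mathcal J(g)=j$ whose scores satisfy Assumption B. Then ${\rm ARE}_g(K_1/K_2)$ fills an interval whose endpoints are the infimum and the supremum over $u\in(0,1)$ of*
$$\frac{K_1^2(u)/\|K_1\|_2^2}{K_2^2(u)/\|K_2\|_2^2}.$$

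The range does not depend on $j$, and no *R*-estimator of this class dominates a different one at any level of information. For example, $\|\cos q_0\|_2^2=(k-1)/k$, so the ARE of the Cauchy score with respect to the spherical median has supremum $k/(k-1)$. For bounds of this type on the real line, see Hallin, Swan and Verdebout (2014).

Table 1 gives exact values of (3.1) on $\mathcal S^2$. The Wilcoxon score is $1-u$, because the ranks increase towards $\theta$.

| Underlying curve | Median: $1$ | Wilcoxon: $1-u$ | Cauchy: $\sqrt{u(1-u)}$ |
|---|---|---|---|
| Purkayastha | $1$ | $3/4$ | $3\pi^2/32$ |
| Wilcoxon curve | $3/4$ | $1$ | $9\pi^2/128$ |
| Spherical Cauchy | $3\pi^2/32$ | $9\pi^2/128$ | $1$ |

*Table 1. Efficiencies for $k=3$. Each entry holds at every concentration.*

## Appendix A. Proofs

We extend $h$ by zero outside $I$.

**Lemma A.1.** *For $g\in\mathcal F$, the function $h$ is continuous on $\mathbb R$, $\tan q\in L^1(0,1)$, and*
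$$h=\eta\circ H,\qquad\text{where}\quad\eta(u):=\int_0^u(K_g-m\tan q),\qquad \eta(1)=0.\tag{A.1}$$

**Proof.** We have $\int|g'|\omega=\|K_g\|_1<\infty$. For $0<y<\pi/2$,
$$h(y)\le g(0)\omega(y)+\int_0^y|g'(z)|\,\omega(z)\,\frac{\omega(y)}{\omega(z)}\,dz .$$
The ratio is at most one, so dominated convergence gives $h(y)\to0$ as $y\uparrow\pi/2$. Next, $h'=g'\omega-mh\tan$, so $\int_0^yh\tan$ stays bounded. The same arguments apply near $-\pi/2$. Integrating $h'=(K_g\circ H-m\tan)h$ and substituting $u=H(y)$ gives (A.1). $\square$

**Lemma A.2.** *Let $g_1,g_2\in\mathcal F$, $\delta\ge0$ and $E_\delta:=\{u:q_1(u)-q_2(u)>\delta\}$. Then*
$$m\int_{E_\delta}(\tan q_1-\tan q_2)\le\int_{E_\delta}(K_1-K_2).\tag{A.2}$$
*Consequently,*
$$m\|\tan q_1-\tan q_2\|_1\le\|K_1-K_2\|_1,\qquad\|\eta_1-\eta_2\|_\infty\le\|K_1-K_2\|_1.\tag{A.3}$$

The proof adapts the $L^1$-contraction method of Brezis and Strauss (1973). In the background is the displacement convexity of entropy (McCann, 1997), which here reduces to the concavity of $\log\omega$.

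**Proof.** By Lemma A.1, $A(y):=H_2(y)-H_1(y+\delta)$ is $C^1$ on $\mathbb R$, and the open set $\{A>0\}$ is bounded. Let $(a,b)$ be one of its components, and put
$$u_a:=H_2(a)=H_1(a+\delta),\qquad u_b:=H_2(b)=H_1(b+\delta).$$
We have $A'(a)\ge0\ge A'(b)$. By (A.1), this means $(\eta_1-\eta_2)(u_a)\le0\le(\eta_1-\eta_2)(u_b)$. Hence (A.2) holds with $(u_a,u_b)$ in place of $E_\delta$.

These intervals are disjoint, and it remains to identify their union. If $u\in(u_a,u_b)$, then $y:=q_2(u)$ lies in $(a,b)$. Thus $H_1(y+\delta)<H_2(y)=u$, so $u\in E_\delta$. Conversely, if $u\in E_\delta$ and $y:=q_2(u)$, then $H_1(y+\delta)<u=H_2(y)$. So $y$ lies in some component $(a,b)$, and $u_a<u\le u_b$. The union therefore equals $E_\delta$ up to a countable set, which proves (A.2).

Take $\delta=0$ and add the inequality with the indices exchanged. This gives the first bound in (A.3). It follows that $\eta_1-\eta_2$ has total variation at most $2\|K_1-K_2\|_1$. Since it vanishes at $0$ and $1$, the second bound follows. $\square$

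**Proof of Proposition 2.2.** If $K_1\le K_2$, then (A.2) forces $E_0$ to be null, so $q_1\le q_2$.

On $E_\delta$ we have $\tan q_1-\tan q_2\ge q_1-q_2$. For $1<p<\infty$, multiply (A.2) by $(p-1)\delta^{p-2}$, integrate over $\delta>0$, and add the inequality with the indices exchanged. We obtain
$$m\int|q_1-q_2|^p\le\int|K_1-K_2|\,|q_1-q_2|^{p-1}.$$
Hölder's inequality gives the claim. The case $p=1$ follows from (A.3), and $p=\infty$ by passing to the limit.

For sharpness, let $\chi$ be a compactly supported $C^1$ density with finite Fisher information and quantile function $q_\chi$. For small $\varepsilon$ and $a$, the latitude density $\varepsilon^{-1}\chi((y-a)/\varepsilon)$ has score
$$\varepsilon^{-1}(\chi'/\chi)(q_\chi)+m\tan(a+\varepsilon q_\chi).$$
The choices $a=\varepsilon$ and $a=0$ give $q_1-q_2=\varepsilon$ and $K_1-K_2=m\varepsilon(1+o(1))$, uniformly in $u$. $\square$

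**Proof of Proposition 2.1.** Injectivity follows from Proposition 2.2.

*Existence for continuous $K$.* To a continuous function $F:\bar I\to[0,1]$, associate the distribution function of the density proportional to $\omega(y)\exp\int_0^yK(F(z))\,dz$. This defines a continuous self-map of a closed convex subset of $C(\bar I)$. The densities are uniformly bounded, so its range is relatively compact. By Schauder's theorem it has a fixed point, which solves (2.1).

*Existence for $K\in L^2$.* Take continuous $K_j\to K$ in $L^2$, with solutions $g_j$. By (A.3), $\tan q_j$ converges in $L^1$ and $\eta_j$ converges uniformly to some $\eta$. Since $h_j=\eta_j\circ H_j$, the $H_j$ are uniformly Lipschitz. Along a subsequence, they converge uniformly to a continuous distribution function $H$ carried by $\bar I$. Then $h_j\to h:=\eta\circ H$ uniformly, and $H'=h$.

The quantile functions converge a.e. to the quantile function $q$ of $H$. Hence $\eta(u)=\int_0^u(K-m\tan q)$. Substituting $u=H(y)$ shows that $h$ is absolutely continuous, with $h'=(K\circ H-m\tan)h$. Thus $g:=h/\omega$ solves (2.1), and $\mathcal J(g)=\|K\|_2^2<\infty$.

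*Continuity.* The map $\Pi_g\phi:=(\phi\circ H)\sqrt h$ is an isometry from $L^2(0,1)$ into $L^2(I)$, and $\Pi_gK_g=2(\sqrt g)'\sqrt\omega$. If $\sqrt{h_j}\to\sqrt h$ in $L^2(I)$, then $\Pi_{g_j}\phi\to\Pi_g\phi$ for continuous $\phi$, and hence for all $\phi\in L^2$. In that case,
$$\Big|\,\|K_{g_j}-K_g\|_2-\|\Pi_{g_j}K_{g_j}-\Pi_gK_g\|_{L^2(I)}\Big|\le\|\Pi_{g_j}K_g-\Pi_gK_g\|_{L^2(I)}\to0 .$$
So Sobolev convergence implies convergence of the scores. Conversely, if the scores converge, then $h_j\to h$ uniformly by (A.1) and (A.3), and the same display gives Sobolev convergence.

Properties 1–3 follow from (2.1), using Gronwall's inequality for positivity. $\square$

**Proof of Proposition 3.1.** Part 1 follows from Proposition 2.1 and the equality case of the Cauchy–Schwarz inequality. Part 3 follows from Proposition 2.2, because $\|K_g-\lambda_*K\|_2^2=(1-\operatorname{eff}(K,g))\mathcal J(g)$. Proposition 2.2 also gives the monotonicity in part 2 and the limit as $\lambda\to0$.

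For the other limit, write $g=g_{\lambda K}$. Fix $u\in(\tau,1)$ and let $y:=q(u)$. By (A.1) and the monotonicity of $g$,
$$\lambda\int_0^uK-m(\tan y)_+\le h(y)\le\omega(y)\Big/\int_y^{\pi/2}\omega .$$
Hence $q(u)\to\pi/2$ as $\lambda\to\infty$. Equivalently, $\limsup H(y)\le\tau$ for every $y<\pi/2$.

If $\tau>0$, then $g$ is constant on $(-\pi/2,q(\tau))$, an interval of probability $\tau$. So in all cases $g\ge\tau$ on $I$. The positive measure $(g-\tau)\omega$ has mass $1-\tau$, and its mass below $y$ has upper limit at most $\tau\int_y^{\pi/2}\omega$. Letting $y\uparrow\pi/2$ shows that this measure concentrates at $\pi/2$. $\square$

**Proof of Proposition 3.2, part 1.** Let $\psi:=\Psi'$, and let $q_1,q_2$ correspond to $\kappa_1<\kappa_2$. Proportionality of the scores means that $\psi\circ q_1=c\,\psi\circ q_2$ on $[0,1]$. Comparing maxima gives $c=1$. Hence $\psi\circ\sigma=\psi$, where $\sigma:=q_2\circ q_1^{-1}$.

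The likelihood ratio of the two laws is nondecreasing and nonconstant, so $\sigma(y)>y$ on $I$. The iterates $\sigma^j(y)$ therefore increase to $\pi/2$, and $\psi(y)=\psi(\pi/2)$ for all $y$. $\square$

**Proof of Proposition 3.2, part 2.** Let $p$ be the density of $Z$, and put
$$\varphi:=p'/p,\quad B:=1/\varrho',\quad T:=\tan\varrho,\quad M:=(\omega\circ\varrho)\varrho',\quad w:=M'/M,\quad W:=-wB .$$
Direct differentiation gives
$$W=mT+B',\qquad BT'=1+T^2.\tag{A.4}$$
Since $g_s(\varrho(z))=p(z-s)/M(z)$, the score of $g_s$ at $u={\rm P}(Z\le x)$ is $\varphi(x)B(x+s)+W(x+s)$.

At most one $g_s$ is uniform. After shifting $s$, the hypothesis therefore gives, for some $\varepsilon>0$,
$$\varphi(x)B(x+s)+W(x+s)=c(s)L(x),\qquad x\in\mathbb R,\ |s|<\varepsilon.\tag{A.5}$$
Here $c(0)=1$, and $L=\varphi B+W$ is continuous and not identically zero. It follows that $c$ is smooth. This is a functional equation of Levi-Civita type. We use the following observation twice.

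$(*)$ *$B$ and $W$ are not both multiples of the same exponential $e^{ax}$ on any interval.* Otherwise, by (A.4), so is $T$. Then $1=BT'-T^2$ is a multiple of $e^{2ax}$, which forces $a=0$ and $-T^2=1$.

*Step 1: $L$ has no zero.* The left side of (A.5) equals $B(x+s)\{\varphi(x)-w(x+s)\}$. So if $L(x)=0$, then $w$ is constant on $(x-\varepsilon,x+\varepsilon)$. Suppose this happens, and let $J$ be a maximal open interval on which $w$ is constant. Since $M$ is integrable, $J\ne\mathbb R$.

By maximality, $L$ has no zero at points of $J$ within distance $\varepsilon$ of an endpoint. For such $x$ and small $s$, (A.5) gives $B(x+s)=c(s)B(x)$. Thus $B$ is exponential on an interval, and so is $W=-wB$. This contradicts $(*)$.

*Step 2: the vectors $(c,c',c'')(s)$, $|s|<\varepsilon$, do not all lie on one line through the origin.* Otherwise $c(s)=e^{as}$ for some $a$. The continuous function $\varphi$ is not constant, since $p$ is integrable. Choose $x_1,x_2$ with $|x_1-x_2|<\varepsilon$ and $\varphi(x_1)\neq\varphi(x_2)$. By (A.5), both $\varphi(x_1)B+W$ and $\varphi(x_2)B+W$ are multiples of $e^{az}$ on a common interval. This again contradicts $(*)$.

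*Step 3: a linear differential equation.* Differentiate (A.5) twice in $s$ and set $x=z-s$. By Step 1, for every $z$, all the vectors $(c,c',c'')(s)$ lie in the span of $(B,B',B'')(z)$ and $(W,W',W'')(z)$. By Step 2, this span is a plane that does not depend on $z$.

Thus $B$ and $W$ are independent solutions of one second-order linear equation with constant coefficients, and $c$ solves it too. Its solution space $\mathcal E$ is closed under differentiation. Since $m\neq0$, (A.4) gives $T\in\mathcal E$.

*Step 4: identification of $\varrho$.* The function $T$ is an increasing bijection of $\mathbb R$. This excludes nonreal characteristic roots. A double root would have to be zero. Then $T$ would be affine and $B>0$ constant, contradicting $BT'=1+T^2$.

So the roots are $\alpha>0>\beta$, and $T=A_1e^{\alpha x}-A_2e^{\beta x}$ with $A_1,A_2>0$. Now $1=BT'-T^2$ is a linear combination of $e^{2\alpha x}$, $e^{(\alpha+\beta)x}$ and $e^{2\beta x}$, so $\beta=-\alpha$. After an affine change of the variable $x$, we have $T=A\sinh x$ with $A>0$, and
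$$B=\frac{1+T^2}{T'}=A\cosh x+\frac{1-A^2}{A\cosh x}.$$
This belongs to $\mathcal E$ only if $A=1$. Therefore $\sin\varrho=\tanh x$, $B=\cosh x$, $W=(k-1)\sinh x$ and $M=c_k\cosh^{-(k-1)}x$.

*Step 5: identification of $p$.* Write $c(s)=c_1e^s+c_2e^{-s}$. Comparing coefficients in (A.5) gives
$$(\varphi+k-1)e^x=2c_1L,\qquad(\varphi-k+1)e^{-x}=2c_2L .$$
So $c_1e^{-x}-c_2e^x$ never vanishes, and solving for $\varphi$ yields $p\propto|c_1e^{-x}-c_2e^x|^{-(k-1)}$. Integrability forces $c_1c_2<0$. Hence $p(x)=M(x-x_0)$ for some $x_0$, and $g_s$ is (3.2) with $b=s+x_0$.

Conversely, take this $\varrho$ and $p=M$. The score of $g_b$ is then
$$(k-1)\{\sinh(x+b)-\tanh x\cosh(x+b)\}=(k-1)\frac{\sinh b}{\cosh x},$$
and $1/\cosh x=\cos\varrho(x)=\cos q_0(u)$. $\square$

**Proof of Proposition 3.3.** Write $\lambda=\lambda_n$ and $g=g_{\lambda K_0}$. Let $P_\vartheta$ be the law of one observation with location $\vartheta$, and $P:=P_\theta$. We write $Y_\vartheta$, $S_\vartheta$ and $U:=H(Y_\theta)$ for functions of one observation, with $S_\vartheta(\pm\vartheta):=0$. The geodesic distance is $d$. The constants $C$ and $c$ depend only on $k$, $K$ and $K_0$.

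*Step 1: bounds uniform in $\lambda$.* Apply (A.3) to $g$ and to the uniform law, whose score is zero. This gives
$$\sup h\le C(1+\lambda),\qquad{\rm E}[1/\cos Y_\theta]\le C(1+\lambda).\tag{A.6}$$
Let $\delta:=d(\theta,\vartheta)$, and let $F_\vartheta$ be the distribution function of $Y_\vartheta$ under $P$. We have $|Y_\vartheta-Y_\theta|\le\delta$ and $\|S_\vartheta-S_\theta\|\le4\delta/\cos Y_\theta$. By (A.6),
$$|H(Y_\vartheta)-U|+|F_\vartheta(Y_\vartheta)-U|\le C(1+\lambda)\delta,\qquad{\rm E}\|S_\vartheta-S_\theta\|\le C(1+\lambda)\delta.\tag{A.7}$$
For $\vartheta=\theta_n(t)$ with $t$ bounded, $(1+\lambda)\delta\to0$ and $\lambda\delta=\|t\|/\sqrt n$.

The gradient of $\vartheta\mapsto Y_\vartheta$ is $S_\vartheta$. Along the unit-speed geodesic $\gamma$ from $\theta$ to $\vartheta$, (2.1) therefore gives
$$\ell:=\log\frac{dP_\vartheta}{dP}=\lambda\int_0^\delta K_0(H(Y_{\gamma(s)}))\,S_{\gamma(s)}'\dot\gamma(s)\,ds .$$
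By (A.7) and the uniform continuity of $K_0$, uniformly for bounded $t$,
$$|\ell|\le C\|t\|/\sqrt n,\qquad{\rm E}\big[(\sqrt n\,\ell-K_0(U)S_\theta't)^2\big]\to0.\tag{A.8}$$
Since ${\rm E}e^\ell=1$, we have $n{\rm E}\ell=-\tfrac n2{\rm E}\ell^2+o(1)$. Lemma 1.1 gives ${\rm E}[K_0(U)S_\theta]=0$ and ${\rm E}[S_\theta S_\theta']=(I_k-\theta\theta')/(k-1)$. Summing over the observations proves part 1.

*Step 2: the population gradient.* Put $G(\vartheta):={\rm E}[\xi]$, where $\xi:=K(F_\vartheta(Y_\vartheta))S_\vartheta$. By Lemma 1.1, $\xi$ has mean zero under $P_\vartheta$. Hence $G(\vartheta)={\rm E}[\xi(1-e^\ell)]$. By (A.7) and (A.8), uniformly for bounded $t$,
$$\sqrt n\,G(\theta_n(t))=-\Gamma t+o(1),\qquad\Gamma:=\langle K,K_0\rangle/(k-1).\tag{A.9}$$

We also need a global bound. For every unit-speed geodesic $\gamma$ starting at $\theta$, we claim that
$$-G(\gamma(s))'\dot\gamma(s)\ge\begin{cases}c\min(1,\lambda s),&0<s\le\pi/4,\\0,&\pi/4<s<\pi.\end{cases}\tag{A.10}$$
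Put $\vartheta:=\gamma(s)$, $e:=-\dot\gamma(s)$ and $x^*:=x-2(x'e)e$. This reflection preserves $Y_\vartheta$ and changes the sign of $S_\vartheta'e$. Thus
$$G(\vartheta)'e={\rm E}\Big[1_{\{X'e>0\}}\,K(F_\vartheta(Y_\vartheta))\,S_\vartheta'e\,\Big(1-\frac{g(Y_\theta(X^*))}{g(Y_\theta(X))}\Big)\Big].\tag{A.11}$$
Since $(x-x^*)'\theta=2(x'e)\sin s$ and $g$ is increasing, the integrand is nonnegative.

Now let $s\le\pi/4$. Let $2u_0$ be the uniform probability of a cap of radius $\pi/4$, and put $e_0:=-\dot\gamma(0)$. The event
$$\mathcal A:=\{1-2u_0\le U\le1-u_0,\ S_\theta'e_0\ge1/2\}$$
has a positive probability that depends only on $k$. By Proposition 2.2, $q\ge q_0$. So on $\mathcal A$ the distance $\alpha:=d(X,\theta)$ is at most $\pi/4$.

Since $e=\theta\sin s+e_0\cos s$, on $\mathcal A$ we have $X'e\ge\frac12\sin(\alpha+s)$. Since also $d(X,\vartheta)\le\alpha+s\le\pi/2$, we get $S_\vartheta'e\ge1/2$. The distance $\alpha^*:=d(X^*,\theta)$ is at most $d(X,\vartheta)+s\le\alpha+2s$. Therefore
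$$\alpha^*-\alpha\ge\frac{\cos\alpha-\cos\alpha^*}{\alpha^*}\ge\frac{\sin(\alpha+s)\sin s}{\alpha+2s}\ge\frac{\sin s}\pi\ge\frac s4 .$$
By (A.6), $H$ stays in $[1-3u_0,1-u_0]\subset(0,1)$ on an interval of length $c/(1+\lambda)$ immediately below $Y_\theta(X)$. There $K_0\circ H$ is bounded below, so on $\mathcal A$
$$\log\frac{g(Y_\theta(X))}{g(Y_\theta(X^*))}\ge c\lambda\min\Big(s,\frac1{1+\lambda}\Big)\ge\frac c2\min(1,\lambda s).$$
Finally, $F_\vartheta(Y_\vartheta)$ is uniform. Hence $K(F_\vartheta(Y_\vartheta))\ge c$ outside an event of probability at most $P(\mathcal A)/2$. Inserting these bounds in (A.11) proves (A.10).

*Step 3: the empirical gradient.* Put $G_n(\vartheta):=n^{-1}\sum_ia_{R_i(\vartheta)}S_\vartheta(X_i)$. Along any geodesic $\gamma$ the ranks are piecewise constant. Thus $D_n\circ\gamma$ is Lipschitz, with derivative $G_n(\gamma)'\dot\gamma$ almost everywhere.

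By Assumption B, $K(u)=\int_{[0,1)}1_{\{u>v\}}\,\mu(dv)$ for $u>0$, where $\mu$ is a finite signed measure. Define
$$\phi_{\vartheta,v}:=1_{\{F_\vartheta(Y_\vartheta)>v\}}S_\vartheta .$$
Let $\hat v=\hat v(\vartheta,v)$ be the value of $F_\vartheta$ at the $\lceil nv\rceil$-th smallest of the $Y_\vartheta(X_i)$, with $\hat v:=0$ for $v=0$. Almost surely, no affine hyperplane contains more than $k$ observations, so at most $k$ latitudes are tied for any $\vartheta$. Writing $\mathbb P_n$ for the empirical measure, we obtain, uniformly in $\vartheta$,
$$G_n(\vartheta)-G(\vartheta)=\int\big\{(\mathbb P_n-P)\phi_{\vartheta,\hat v}+P(\phi_{\vartheta,\hat v}-\phi_{\vartheta,v})\big\}\,\mu(dv)+O(1/n).\tag{A.12}$$

Indicators of caps, and their products with coordinates of $S_\vartheta$, form bounded Borel-parametrized classes that do not depend on $\lambda$. Their subgraphs are fixed Boolean combinations of polynomial inequalities of bounded degree, so they are VC-subgraph classes. For such a class and any sequence of laws $P$, the process $\mathbb G_n:=\sqrt n(\mathbb P_n-P)$ satisfies
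$$\sup_\phi|\mathbb G_n\phi|=O_{\rm P}(1),\qquad\sup_{P(\phi-\tilde\phi)^2\le\varepsilon_n}|\mathbb G_n(\phi-\tilde\phi)|=o_{\rm P}(1)\quad\text{whenever }\varepsilon_n\to0$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7, 2.8.2, 2.8.3 and 2.14.1).

Applied to caps, the first statement gives $\sup_{\vartheta,v}|\hat v-v|=O_{\rm P}(n^{-1/2})$. The second term in the integrand of (A.12) has norm at most $|\hat v-v|$. Hence
$$\sup_\vartheta\|G_n(\vartheta)-G(\vartheta)\|=O_{\rm P}(n^{-1/2}).\tag{A.13}$$

Now let $\vartheta=\theta_n(t)$ with $t$ bounded. Every $\phi_{\vartheta,v}$ has mean zero under $P_\vartheta$. By (A.8), the second term in (A.12) is therefore $O(n^{-1/2})|\hat v-v|=O_{\rm P}(1/n)$. By (A.7), the $L^2(P)$ distance between $\phi_{\vartheta,\hat v}$ and $\phi_{\theta,v}$ tends to zero in probability, uniformly in $t$ and $v$. In the first term we may thus replace $\phi_{\vartheta,\hat v}$ by $\phi_{\theta,v}$, with error $o_{\rm P}(n^{-1/2})$. Together with (A.9), this gives, uniformly for bounded $t$,
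$$\sqrt n\,G_n(\theta_n(t))=\Delta_n(K)-\Gamma t+o_{\rm P}(1).\tag{A.14}$$

*Step 4: conclusion.* Let $\hat\delta:=d(\theta,\hat\theta_K)\le\pi$. Integrating along a minimizing geodesic and using (A.10),
$$0\le D_n(\hat\theta_K)-D_n(\theta)\le\hat\delta\,\sup_\vartheta\|G_n-G\|-c\int_0^{\hat\delta/4}\min(1,\lambda s)\,ds .$$
The integral is at least $(\hat\delta/8)\min(1,\lambda\hat\delta/4)$. By (A.13), $\min(1,\lambda\hat\delta/4)=O_{\rm P}(n^{-1/2})$. Hence $\hat\theta_K=\theta_n(\hat t)$ with $\hat t=O_{\rm P}(1)$.

Integrating (A.14) along geodesics gives, uniformly for bounded $t$,
$$n\lambda\{D_n(\theta_n(t))-D_n(\theta)\}=t'\Delta_n(K)-\tfrac12\Gamma\|t\|^2+o_{\rm P}(1).$$
Comparing the values at $\hat t$ and at $\Delta_n(K)/\Gamma$ yields $\hat t=\Delta_n(K)/\Gamma+o_{\rm P}(1)$. Moreover, $r_n(\hat\theta_K-\theta)=\hat t+o_{\rm P}(1)$. The law of $\Delta_n(K)$ does not depend on $\lambda$, so the ordinary central limit theorem completes the proof of part 2.

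For $K=K_0$, the limit representation is the central sequence of part 1 multiplied by the inverse information. This characterizes asymptotically efficient estimators. $\square$

**Proof of Proposition 4.1.** The ratio $\langle K_1,K_g\rangle/\langle K_2,K_g\rangle$ is the average of $K_1/K_2$ under the probability density proportional to $K_2K_g$. It therefore lies between the infimum and the supremum of $K_1/K_2$.

By Proposition 2.1, $K_g$ may be any function of norm $\sqrt j$ satisfying Assumption B. The ratio is invariant under rescaling of $K_g$, and these functions generate a convex cone, so its range is an interval. Letting $K_g$ concentrate near any $u\in(0,1)$ makes the ratio approach $K_1(u)/K_2(u)$. $\square$
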